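# Adaptive Mining of Customer Data with One Message per Customer: Privacy against Bounded Coalitions from DDH

Claude

*Autonomous unpublished manuscript*

## Abstract

A data miner surveys $n$ customers. Each customer publishes a one-time key before she has any data, later sends one message, and leaves. Yang, Zhong and Wright showed how to compute a fixed list of frequencies privately in this setting. Most mining algorithms, however, choose each question from earlier answers. For decision trees and association rules their method computes and reveals exponentially many frequencies, and they asked for efficient protocols.

We show how to run adaptive algorithms in this setting. We assume decisional Diffie–Hellman (DDH), honestly generated keys, and a fixed coalition of the miner and $t\le n/2$ customers. *Every* algorithm that asks $Q$ adaptive frequency queries and tolerates additive error $2tQ$ can be run with one message per customer. A customer's cost is polynomial in the size of the algorithm and the security parameter, and does not otherwise depend on $n$. Each attempt succeeds with probability at least $1/2$ and reveals at most $Q$ frequencies, even if the colluders replay the survey with other data. When the miner is to receive exact frequencies, we prove that the tolerance must grow polynomially with $Q$.

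We also obtain exact results. If at most $K$ itemsets have support at least $\theta-O(t\log K)$, the miner finds all itemsets of support at least $\theta$, at a customer cost quadratic in $K$. On every database, the coalition learns only the nearly frequent itemsets and their supports. For ID3 with a depth limit and a minimum gain, the miner obtains the exact tree, at a cost quadratic in a bound on the number of nearly chosen nodes. If every decision has a sufficient margin, the coalition learns only the tree.

## 1 Introduction

A miner who collects data from the public can rarely ask the same people to come back. Customers will answer once, but they will not stay online while a model is trained. Yet training is usually a dialogue with the data. A decision tree learner must choose the root before it knows which counts it needs next, and an itemset miner extends only the sets that it has found to be frequent.

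Yang, Zhong and Wright [YZW05] formalized one-time participation as the *reduced interaction* model. Their protocol computes exact frequencies, which suffices for naive Bayes because its questions are known beforehand. For ID3 and association rules, they have each customer answer every question that might arise. This takes exponential work and gives the miner the whole joint distribution of the records. They left open whether these two tasks can be solved efficiently, and conjectured that new techniques would be needed.

The obstacle is a replay attack. A customer who colludes with the miner can recompute her message with another record. If a count is near a threshold, the miner can then follow both branches of the algorithm. If this happens repeatedly, he obtains answers to exponentially many questions. Garbling the algorithm does not help, since a garbled circuit is not secure when evaluated twice.

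Our approach uses the fact that $t$ customers can move a frequency by at most $t$. We release the key for a decision only when no such movement could reverse it. The colluders may be able to stop an execution, but they cannot make it branch. We then design the mining algorithms so that they finish even though some decisions are never released.

### 1.1 Related Work

Without collusion, one message per party suffices for general computation [FKN94]. With collusion, a protocol that is correct on all inputs reveals the *residual function*, which is the output for every choice of the colluders' inputs [HLP11, BGI+14]. Efficient protocols for general functions with only this leakage are known for a constant number of colluders with short inputs [BKR17]. For arbitrary coalitions they are known from obfuscation, which is also necessary [HIJ+16, HIJ+17]. These are the closest earlier results. We treat a smaller class of computations, but we allow many colluders, use no obfuscation, and bound what the replays reveal.

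Replay can also be limited by changing the model. One can use a first round that depends on the data [GS18, BL18], a blockchain [GMPS21, ABH+21], or a committee that responds after the data arrive [KP25, BGL+25]. In our model no customer responds to anything that depends on another's data.

Secure summation can deliver the entire multiset of records [BBG+20], but that method costs each customer $\Omega(n)$ and exposes every record. With local randomization, removing adaptivity can require exponentially more customers [KLN+11, DF19]. Lindell and Pinkas [LP02] reveal only the decision tree, in an interactive protocol for two parties.

We use several known ideas. These include garbling and distributed garbling [Yao86, BMR90], Yao's secret sharing for monotone circuits (see [VNS+03]), load balancing by random committees (see [BCP15]), and replacing a dealer by a computation begun in the public keys [HIJ+17]. Rounding on shifted grids appears in [HM85, SZ99, ILPS22]. Evaluation with undetermined bits is the subject of hazard-free circuits [IKL+19]. Our lower bound uses the fingerprinting method [BUV14, BSU17].

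### 1.2 Our Contribution

Our protocols assume DDH, honestly generated one-time keys, and a coalition of at most $t\le n/2$ customers that is fixed in advance.

- **All adaptive frequency algorithms.** Any algorithm with $Q$ queries that tolerates error $2tQ$ can be run with one message per customer (Theorem 4.1). This covers statistical query learning [Kea98, BDMN05] with tolerance $\tau$ against $\tau n/(2Q)$ colluders.
- **Exact association rules and ID3 trees.** The cost is polynomial in a bound on the number of nearly frequent itemsets or nearly chosen nodes (Corollaries 3.1 and 3.2). This answers the question of [YZW05] when that number is polynomial. Privacy holds even if the bound is wrong.
- **A limit on every protocol.** For $t\le\Delta\le n/13$, there is an algorithm with $O((\Delta/t)^2\log^2n)$ queries that cannot be run privately with tolerance $\Delta$ if the miner receives exact frequencies (Theorem 4.2).

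To our knowledge, no earlier protocol in this model runs general adaptive frequency algorithms against polynomially many colluders without obfuscation. Our results are asymptotic, and we report no implementation.

Section 2 constructs our primitive. Section 3 applies it to exact mining, and Section 4 treats general algorithms. Section 5 concludes.

## 2 Privacy-Preserving Adaptive Frequency Mining

### 2.1 Problem Formulation

Customer $U_j$ holds a record $x_j$, and $D=(x_1,\dots,x_n)$. A protocol has three steps.

1. A public random string is drawn.
2. Each customer and the miner publish one key, generated without knowledge of any record or any other key.
3. Each customer reads some of the keys and sends one message to the miner.

This is the model of [YZW05], with a public random string and a key for the miner added. As there, the keys serve one survey and all customers respond. A customer's *cost* is her computation and communication in steps 2 and 3, given her public list of tasks.

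The security parameter is $\lambda$, and all other parameters are polynomially bounded in $\lambda$. We write $\mathrm{poly}$ for a fixed polynomial, so $\mathrm{poly}(\lambda)$ absorbs $\log n$ but not $n$. Throughout, $1\le t\le n/2$. We ignore negligible errors in sampling.

A *rule system* consists of *cells*, each with a finite alphabet, and *rules*. A *token* is a cell together with one of its symbols. A rule has one or two tokens as *premises*, a *target* cell, and an *entry*, which is a symbol of the target or $\bot$. The system is acyclic. Starting from some initial tokens, a rule *fires* when its premises are held, and places its entry in its target unless the entry is $\bot$. A cell may end up with no token, one token, or several.

A *frequency network* is a rule system with binary cells and public initial tokens, extended acyclically by *frequency gates*. A gate has a predicate circuit $\Phi$, some *query cells*, and some output cells. Each output cell has a table $\gamma:\{0,\dots,n\}\to\{0,1,\bot\}$. The frequency of a query $q$ is
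$$f(q)=\sum_{j=1}^n\Phi(q,x_j).$$

The entries and tables form the *filling* of the network. The filling is secret, may be random, and is independent of $D$. Everything else is public. The *size* $N$ counts the cells, rules, tables, gates of predicate circuits, and bits of one record. We require that a circuit of size $nN\,\mathrm{poly}(\lambda)$ can sample the filling.

For a coalition $I$, let $f_H(q)=\sum_{j\notin I}\Phi(q,x_j)$ be the honest part of the frequency. In the *$I$-run* of the network, a gate fires when its query cells hold a complete string $q$. It places in each output cell all the values other than $\bot$ among
$$\gamma(f_H(q)),\ \gamma(f_H(q)+1),\ \dots,\ \gamma(f_H(q)+|I|). \tag{1}$$
The *transcript* lists the entries of the fired rules and the sequences (1) of the fired gates. The $\emptyset$-run is the *honest run*.

The network is *$t$-safe* if no query cell receives two tokens in an $I$-run, for any $D$, any filling, and any $|I|\le t$. Our problem is to evaluate a $t$-safe network privately.

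### 2.2 Definition of Privacy

The *view* of a coalition consists of the public string, all public keys and messages, its own records, and the coins of its members and of the miner.

**DEFINITION 1.** A protocol is *$t$-private with leakage $\mathcal L$* if there is a probabilistic polynomial-time simulator $M$ such that, for every $D$ and every $|I|\le t$,
$$M\big(I,(x_j)_{j\in I},\mathcal L\big)\ \stackrel{c}{\equiv}\ \mathrm{view}_I(D).$$
Here $\mathcal L$ is specified information about $D$, or a specified oracle.

Distinguishers are non-uniform, and $D$ and $I$ are fixed before step 1. Honest messages depend on the coalition only through its keys. So, as observed in [YZW05], the definition covers arbitrary misbehavior after key generation. In particular it covers every replay.

### 2.3 Protocol

We expand the network into a pure rule system, encrypt the rules, and share the work of encryption among the customers.

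**Circuits as rules.** In a *masked circuit*, each wire is a cell with a secret uniform bit $r$, and the value $b$ is represented by the symbol $b\oplus r$. Each gate has four rules, one for each pair of input symbols. A *plain* wire has $r=0$.

Suppose that each input holds either nothing or the token of its true value. Then a wire holds a token exactly when all inputs connected to it do, and this token represents its true value. The symbols held on masked wires are independent and uniform.

**Adding intervals.** The counter below must work correctly when its cells hold several tokens. We use the following component.

**LEMMA 2.1.** *For even $M$, there is a rule system of size $O(M\log^2M)$, with public entries, with the following property. If its two input cells hold cyclic intervals $A,A'\subseteq\mathbb Z_M$ of at most $M/2$ symbols each, possibly empty, then its output cell holds exactly $A+A'$.*

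*Proof:* A monotone circuit is a rule system with one-symbol cells: an AND gate is one rule, and an OR gate is two. So it suffices to give a monotone circuit on indicator vectors.

First let $J,J'$ be nonempty intervals in $\{0,\dots,M/2-1\}$. Suffix ORs give the bits $[\max J\ge a]$ for $1\le a<M/2$, and exactly $\max J$ of these are ones. Sorting them together with the bits for $J'$, using Batcher's network [Bat68], gives all the bits $[\max J+\max J'\ge z]$. By symmetry we obtain the bits $[\min J+\min J'\le z]$. The conjunction of the two is $[z\in J+J']$. To allow empty intervals, also require that each input contain some element.

A cyclic interval of at most $M/2$ symbols meets each half of $\{0,\dots,M-1\}$ in an ordinary interval. Apply the circuit to the four pairs of halves, and take the union of the sums modulo $M$. ∎

**Expanding a frequency gate.** Each customer has masked *record cells* for the bits of her record, shared by all gates. For each gate and each customer, we make a masked copy of $\Phi$. It reads her record cells, and reads the query cells as plain wires. We add dummy gates so that its output is connected to every query cell.

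The outputs of these copies feed a complete binary tree with $2^{\lceil\log_2n\rceil}$ leaves. A node $v$ of height $i$ is a cell with alphabet $\mathbb Z_{M_i}$, where $M_i=2^{i+2}$. It has a secret uniform mask $r_v\in\mathbb Z_{M_i}$.

- At a customer's leaf, two rules turn her output bit $b$ into $b+r_v$. A spare leaf has the public initial token $r_v$.
- Let $v$ have children $u,u'$ of height $i$. Lemma 2.1 adds their cells into an auxiliary cell. For each symbol $z$ of that cell, a rule with target $v$ has entry
$$\big((z-r_u-r_{u'})\bmod M_i\big)+r_v \pmod{M_{i+1}}. \tag{2}$$
- At the root, for each symbol $z$ and each table $\gamma$, a rule sends $\gamma(y)$ to the output cell, where $y$ is the residue of $z-r_{\mathrm{root}}$. The entry is $\bot$ if $y>n$.

For a coalition $I$, let $S_I$ consist of the public initial tokens, the true record tokens of the honest customers, and both tokens of every record cell of a colluder. Include also the tokens $r_v$ and $r_v+1$ at every colluder's leaf.

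**LEMMA 2.2.** *Let the network be $t$-safe and $|I|\le t$, and start the expanded system from $S_I$. Then the cells of the network hold exactly the tokens of the $I$-run. In a gate that fires, a tree node $v$ holds exactly the symbols*
$$s_v+r_v+y,\qquad 0\le y\le t_v, \tag{3}$$
*where $s_v$ is the sum of the honest bits below $v$ and $t_v$ is the number of colluders below $v$. In a gate that does not fire, nodes with an honest customer below them hold nothing, and the other nodes hold (3) with $s_v=0$.*

*Proof:* Take the gates and rules of the network in topological order. By induction and safety, each query cell of the current gate holds at most one token. An honest copy of $\Phi$ therefore outputs its true bit if the query is complete, and nothing otherwise. This proves the claim at the leaves.

At height $i$, the set (3) has at most $2^i+1\le M_i/2$ symbols, so Lemma 2.1 applies. Every unmasked sum of two children is at most $2^{i+1}<M_i$, so (2) recovers it exactly. The claim follows up the tree. Since some customer is honest, the root produces (1) if the gate fires and nothing otherwise. ∎

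**Encrypting the rules.** Let $F$ be a pseudorandom function, which exists under DDH. Give every token $\tau$ an independent random key $\kappa_\tau$. Rule number $h$, with premises $\tau,\tau'$, target $c$ and entry $a$, is encrypted as
$$(a,\kappa_{(c,a)})\oplus F(\kappa_\tau,(h,1))\oplus F(\kappa_{\tau'},(h,2)).$$
The last term is omitted if there is one premise. If $a=\bot$, a zero string replaces the key.

Let $\omega_j$ be the masks and keys of the record cells of $U_j$. Let $\Gamma$ be the list of all encrypted rules, together with the public initial tokens and their keys.

A circuit $C$ of size $nN\,\mathrm{poly}(\lambda)$ computes $\Gamma$ from $\omega_1,\dots,\omega_n$ and random bits. Indeed, there are $O(nN\log^3n)$ tokens and rules. Lookups of keys and table values at secret positions are done in batches: sort the requests together with the stored items, copy each item to the requests that follow it, and sort back.

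**Sharing the work.** We use the following result of Garg and Srinivasan [GS18] and Benhamouda and Lin [BL18]. *Given two-message oblivious transfer, any number of parties can evaluate any circuit in two broadcast rounds, securely against any static semi-honest coalition, at cost polynomial in the circuit size, the number of parties and $\lambda$.* DDH gives such oblivious transfer [NP01].

Give $C$ fan-out at most two, at a constant factor in size. Write $C$ itself as a masked circuit, encrypted as above with fresh keys. The public string contains uniform $a_1,\dots,a_\lambda\in\mathbb Z_n$. The *committee* of wire number $w$ is the set of customers $w+a_1,\dots,w+a_\lambda \pmod n$.

Each member of a committee chooses a random XOR share of the wire's mask and two keys. If the wire is a random input, she also chooses a share of its value. We then have the following *small functions*:

- for each gate of $C$, its four encrypted rules;
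- for each input wire, the token of its value and that token's key;
- for each output wire, its mask.

Each has size $\mathrm{poly}(\lambda)$. Its inputs come from at most three committees and, for a bit of $\omega_j$, from $U_j$. These customers and the miner evaluate it by an independent instance of the two-round protocol.

> **Keys.** $U_j$ chooses $\omega_j$ and her shares. Each party publishes its first-round messages for its instances.
>
> **$U_j\to$ miner.** Her second-round messages, and the token and key for each bit of $x_j$.
>
> **Miner.** Compute the small functions. Evaluate the encrypted circuit $C$ to obtain $\Gamma$. Decrypt every rule of $\Gamma$ whose premises are held.
>
> *Figure 1: Protocol for a Frequency Network.*

**THEOREM 2.1.** *For a $t$-safe network of size $N$, the protocol in Figure 1 gives the miner the transcript of the honest run on a random filling, except with negligible probability. Each customer's cost is $N\,\mathrm{poly}(\lambda)$, and the miner's is $nN\,\mathrm{poly}(\lambda)$.*

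*Proof:* Correctness is Lemma 2.2 with $I=\emptyset$. If $C$ has $W$ wires, each customer sits on at most $\lambda\lceil W/n\rceil$ committees, and each wire occurs in $O(1)$ small functions. She joins one further instance for each bit of $\omega_j$. She reads only the first-round messages of her own instances. ∎

### 2.4 Privacy Analysis

The *trace* of a rule system consists of its initial tokens and the entries of its fired rules. The next lemma is the usual argument for garbled circuits. It does not require each cell to hold only one token.

**LEMMA 2.3.** *The encrypted rules and the keys of the initial tokens can be simulated from the trace and the public layout.*

*Proof:* The simulator chooses all keys, encrypts the fired rules correctly, and outputs random strings for the other rules.

Take the tokens that are never held, in topological order, and replace $F(\kappa_\tau,\cdot)$ by a random function for each in turn. When we reach $\tau$, any rule whose plaintext contains $\kappa_\tau$ has not fired. It therefore has an earlier premise that is not held, and its ciphertext is already uniform. Thus $\kappa_\tau$ is used only as a key for $F$, and the replacement is indistinguishable. The last hybrid is the simulation. ∎

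**THEOREM 2.2.** *Assume DDH and $t\le n/2$. For a $t$-safe network, the protocol in Figure 1 is $t$-private with leakage the transcript of the $I$-run.*

*Proof:* We first reduce the view to $\Gamma$ and the record tokens. There are at most $n$ distinct committees, and each lies inside $I$ with probability at most $2^{-\lambda}$. So we may assume that each has an honest member.

By a hybrid argument, each two-round instance can be simulated from its output and the colluders' inputs. The colluders' shares are uniform and independent of the masks, keys and random inputs of $C$. What remains is the encrypted circuit $C$, with one token per input, and its output masks. Its trace consists of independent uniform symbols, and each output mask is the XOR of such a symbol with a bit of $\Gamma$. By Lemma 2.3, all this can be simulated from $\Gamma$ and $(\omega_j)_{j\in I}$. The argument applies to each fixed input of $C$, so it holds jointly with the record tokens and their keys.

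It remains to simulate $\Gamma$, $(\omega_j)_{j\in I}$, and the honest record tokens with their keys. By Lemma 2.3, it suffices to sample the trace from $S_I$ together with the colluders' record masks.

The transcript gives the entries of the fired network rules and determines which query cells are occupied. This determines which cells of the honest copies and of the trees are occupied. Define the *anchor* of an occupied honest wire or record cell to be its symbol. Define the anchor of an occupied tree node to be $\alpha_v=s_v+r_v$. For fixed $D$ and filling, each anchor is a fixed value plus its own uniform mask. The anchors are therefore uniform, and independent of each other and of the transcript.

The simulator samples the anchors. It also samples the masks of the colluders' record cells and copies of $\Phi$. Every remaining fired entry is now determined:

- In an honest copy or at an honest leaf, it is the anchor of the target.
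- In a colluder's copy or at her leaf, it follows from masks that the simulator chose, since there $r_v=\alpha_v$.
- In an adder, it is public.
- In (2), the premise $\alpha_u+\alpha_{u'}+y$ has entry $\alpha_v+y$, by Lemma 2.2.
- At the root, the premise $\alpha_{\mathrm{root}}+y$ has entry $\gamma(f_H(q)+y)$, which is in the transcript.

The sampled trace has exactly the right distribution. ∎

## 3 Protecting Customer Privacy in Learning Association Rules and ID3 Trees

### 3.1 Tree Search with Privacy Concerns

Both tasks are instances of the following *search problem*. Its nodes are the strings of length at most $R$ over an alphabet of size $B$. Each nonempty node $w$ has $k$ frequencies, defined by predicate circuits $\Phi_i(w,x)$, and a *penalty*
$$\mu(w)=P\big(w,f_1(w),\dots,f_k(w)\big).$$
The function $P(w,\cdot)$ is either identically $+\infty$, or $\Lambda$-Lipschitz on $\{0,\dots,n\}^k$ in the maximum norm, for an integer $\Lambda\ge1$. A given circuit computes $P$ to within $1$, and the sign of $P$ can be found exactly in polynomial time.

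Let $T_\rho$ be the set of nodes all of whose nonempty prefixes have penalty at most $\rho$. The miner wants $T_0$. Put
$$\Delta=2t(k+1),\qquad E=2(\Lambda\Delta+1),\qquad \sigma=(2R+1)E .$$
A node $w$ is *close* if $|\mu(w)|\le\sigma$. The protocol has a public budget $K$, intended as a bound on $|T_\sigma|$.

### 3.2 A Privacy-Preserving Protocol for Tree Search

**Testing one node.** A *test* has query cells for a node $w$. For each multiple $\rho$ of $E$ from $-2E$ to $2RE$, it has a plain *verdict* cell for the bit $[\mu(w)\le\rho]$.

Choose secret uniform shifts $o_1,\dots,o_k\in\mathbb Z_\Delta$. For $0\le j\le k$, let $g_{ij}(y)$ be the largest integer $z\le y$ with $z+o_i\equiv2tj\pmod\Delta$. The test has a frequency gate for each $f_i(w)$. For each grid $j$, its tables at $y$ give the masked bits of $\max(0,g_{ij}(y))$ if $g_{ij}$ is constant on $[y-t,y+t]$. Otherwise they give $\bot$.

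For each $j$, a masked circuit applies the circuit for $P$ to $w$ and the $k$ rounded values, obtaining an estimate $\nu_j$. Only two bits per threshold are unmasked:
$$[\nu_j\le\rho-E/2]\qquad\text{and}\qquad[\nu_j>\rho+E/2]. \tag{4}$$
If the first is $1$, a rule places $1$ in the verdict cell for $\rho$. If the second is $1$, a rule places $0$ there.

Finally, $k$ *report gates* output the $f_i(w)$ in the clear. The string $w$ is copied to their query cells only when the verdicts $\mu(w)\le2E$ and $\mu(w)>-2E$ are both held.

**LEMMA 3.1.** *Suppose that the query cells of a test hold exactly $w$ in an $I$-run with $|I|\le t$.*

*(a) Every verdict obtained is true.*

*(b) In the honest run, the verdict for $\rho$ is obtained if $\mu(w)\le\rho-E$ or $\mu(w)>\rho+E$. The miner learns whether $\mu(w)\le0$, and learns the frequencies of $w$ if $\mu(w)=0$.*

*(c) The transcript of the test can be sampled from $w$, its frequencies, and the colluders' records. If $w$ is not close, the sign of $\mu(w)$ can replace the frequencies.*

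*Proof:* (a) Every argument $y$ in (1) is within $t$ of the true frequency $f_i$. So any output other than $\bot$ encodes $\max(0,g_{ij}(f_i))$, which is within $\Delta$ of $f_i$. Each masked circuit thus receives at most one token per input, and $|\nu_j-\mu(w)|\le\Lambda\Delta+1=E/2$. The claim follows from (4).

(b) Exactly one integer $z\in(f_i-t,f_i+t]$ has $z+o_i$ divisible by $2t$. So each of the $k$ frequencies gives $\bot$ on only one grid, and one of the $k+1$ circuits receives all its inputs. Its estimate yields the stated verdicts. If $\mu(w)\le-E$ or $\mu(w)>E$, the verdict for $0$ is obtained. Otherwise the report gates fire.

(c) Given the frequencies, subtract the colluders' contributions and sample the filling directly. Now suppose that $w$ is not close. The positions of $\bot$ in (1) depend only on the honest frequency plus $o_i$, modulo $\Delta$, and these residues are independent and uniform. Given the shifts, the held masked symbols are independent and uniform. Since $|\mu(w)|>\sigma\ge3E$, all bits (4) are determined by the sign of $\mu(w)$. The report gates do not fire. ∎

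**Routing nodes to tests.** There are exponentially many nodes, so they must share a small supply of tests. A node whose verdict is missing could leave all its descendants undetermined, and these would block the shared tests. We prevent this by lowering the threshold at each level, so that the children of an undetermined node are definitely rejected. Put
$$\sigma_i=2(R-i)E\quad(0\le i\le R),\qquad \rho_i=\sigma_i+E=\sigma_{i-1}-E\quad(1\le i\le R).$$

The routing uses plain *lazy* gates, whose entries are public. An AND gate gives $0$ as soon as either input holds $0$, and gives $1$ when both hold $1$. OR is dual, and NOT exchanges the symbols. Constants are initial tokens.

> Level $0$ has one *slot*, and each of levels $1,\dots,R$ has $K^2$ slots. A slot $s$ at level $\ell$ has cells for a name of length $\ell$ and for bits $A_i(s)$, $\ell\le i\le R$. At level $0$ these bits are all $1$.
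>
> For $\ell<R$ and each letter $b$, the *edge* $e=(s,b)$ leads to an independent uniform slot of level $\ell+1$, fixed by the public string. Its name is $\mathrm{name}(s)\,b$. It has its own test, to which this name is copied only if $A_\ell(s)$ holds $1$. For $i>\ell$, let
> $$a_i(e)=A_i(s)\wedge(\text{verdict for }\rho_i).$$
>
> For a slot $s'$ at level $\ell+1$, order its incoming edges and let
> $$\mathrm{sel}(e)=a_{\ell+1}(e)\wedge\neg\bigvee_{e'<e}a_{\ell+1}(e'),$$
> $$A_i(s')=\bigvee_e\big(\mathrm{sel}(e)\wedge a_i(e)\big),\qquad \mathrm{name}(s')=\bigvee_e\big(\mathrm{sel}(e)\wedge\mathrm{name}(e)\big).$$
> The last formula is applied bit by bit.
>
> Run Figure 1 on $\lambda$ independent copies of this network. The miner grows $T_0$ from the root using Lemma 3.1(b). He reports failure if a child of a node in $T_0$ has not been tested in any copy.
>
> *Figure 2: Protocol for Tree Search.*

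### 3.3 Protocol Analysis

**THEOREM 3.1.** *Assume DDH and $t\le n/2$. For every budget $K$, the protocol in Figure 2 is $t$-private with leakage consisting of $T_\sigma$ and its close nodes with their frequencies.*

*Proof:* Define *true values* by evaluating Figure 2 in ordinary Boolean logic. Use the true verdicts for a test whose slot has $A_\ell(s)=1$, and zeros for the other tests. At most one edge into each slot is selected. By induction on $\ell\ge1$, if $A_i(s)=1$ then $\mathrm{name}(s)\in T_{\rho_i}$.

In an $I$-run, every token in a routing cell or verdict cell equals the true value. This follows in topological order, since lazy gates preserve the property and Lemma 3.1(a) preserves it across tests. Query cells receive only copies of these tokens. Hence the network is $t$-safe, and every tested node is a child of a node in $T_\sigma$.

Let $w$ be a tested node. If $w\notin T_\sigma$, then $\mu(w)>\sigma$. If $w\in T_\sigma$ and $w$ is not close, then $\mu(w)<-\sigma$. Otherwise the leakage contains its frequencies. In each case Lemma 3.1(c) applies. The tests have independent fillings and all other entries are public, so we can sample the whole transcript in topological order. Theorem 2.2 completes the proof. ∎

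**THEOREM 3.2.** *Except with negligible probability, the miner either reports failure or obtains exactly $T_0$, together with the frequencies of its nodes of penalty zero. If $|T_\sigma|\le K$, failure has negligible probability.*

*Proof:* The first claim follows from Theorem 2.1 and Lemma 3.1.

For the second, consider one copy. Following the edges labeled by the letters of a node $v$ leads to a slot, $\mathrm{slot}(v)$. We say that the edge $(\mathrm{slot}(v),b)$ *carries* $vb$. Call the copy *good* if distinct nodes of $T_\sigma$ have distinct slots. If there is no collision up to level $\ell$, then the nodes of $T_\sigma$ at the next level use distinct edges, so their slots are independent and uniform. The copy is therefore bad with probability at most $\binom K2/K^2<1/2$. Some copy is good except with probability $2^{-\lambda}$.

In the honest run of a good copy, we claim the following for every slot $s$ at level $\ell$ and every $i\ge\ell$.

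1. If $s=\mathrm{slot}(v)$ for some $v\in T_{\sigma_i}$, then $A_i(s)$ holds $1$ and the name cells hold $v$.
2. If $i\ge1$ and no node of $T_{\sigma_{i-1}}$ has slot $s$, then $A_i(s)$ holds $0$.

Both hold at level $0$. Assume them at level $\ell$, and take an edge $e=(s,b)$ and an index $i>\ell$.

If no node of $T_{\sigma_{i-1}}$ has slot $s$, then $a_i(e)$ holds $0$ by claim 2. Otherwise there is a unique such node $v$. It lies in $T_{\sigma_\ell}$, so by claim 1 the test fires on $vb$. By Lemma 3.1(b), the verdict for $\rho_i$ is $1$ if $\mu(vb)\le\sigma_i$, and $0$ if $\mu(vb)>\sigma_{i-1}$. We conclude that:

- $a_i(e)$ holds $1$ if $e$ carries a node of $T_{\sigma_i}$;
- $a_i(e)$ holds $0$ if $e$ carries no node of $T_{\sigma_{i-1}}$.

The second statement gives claim 2 at level $\ell+1$. For claim 1, let $e$ carry $vb\in T_{\sigma_i}$ into $s'$. Then both $a_i(e)$ and $a_{\ell+1}(e)$ hold $1$. As the copy is good, no other edge $e'$ into $s'$ carries a node of $T_{\sigma_\ell}$, so $a_{\ell+1}(e')$ holds $0$. Thus $\mathrm{sel}(e)$ holds $1$ and every other selector holds $0$, which gives claim 1.

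Finally, $T_0\subseteq T_{\sigma_\ell}$ for all $\ell$. By claim 1, every child of a node in $T_0$ is tested. ∎

**Overhead Analysis.** There are at most $\lambda RK^2B$ edges, and each table value is computed from a shift and a mask by a circuit of size $\mathrm{poly}(\lambda)$. By Theorem 2.1, a customer's cost is $K^2\,\mathrm{poly}(R,B,k,S,\lambda)$, where $S$ bounds the record length and the sizes of the circuits for $P$ and the $\Phi_i$.

### 3.4 Association Rule Mining

A record is a subset of $m$ items. The *support* of an itemset is the number of records that contain it. The itemsets of support at least $\theta$, with their supports, determine all association rules of that support and their confidences.

**COROLLARY 3.1.** *Assume DDH, and let $t\le n/2$, $K\ge2$ and $1\le\theta\le n$. For some $\sigma=O(t\log K)$, there is a protocol of customer cost $K^2\,\mathrm{poly}(m,\lambda)$ that is $t$-private with leakage the itemsets of support at least $\theta-\sigma$ and their supports. If there are at most $K$ such itemsets, then except with negligible probability the miner obtains exactly the itemsets of support at least $\theta$ and their supports.*

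*Proof:* Take $B=m$, $R=\lfloor\log_2K\rfloor+1$ and $k=\Lambda=1$. An increasing string of items with support $f$ has penalty $\max(0,\theta-f)$. Other strings have penalty $+\infty$. For $\rho\ge0$, the set $T_\rho$ consists of the itemsets of size at most $R$ and support at least $\theta-\rho$.

Under the hypothesis, no frequent itemset has size $R$ or more, since it would have more than $K$ frequent subsets. Every nonempty frequent itemset has penalty zero. Apply Theorems 3.1 and 3.2. ∎

If no support lies in $[\theta-\sigma,\theta)$, the leakage is just the desired output.

The slack $\sigma$ is optimal up to a factor $O(\log K)$. Let $t$ colluders with empty records recompute their messages, each claiming every item. Any protocol that is exact on the altered database then reveals all itemsets of original support at least $\theta-t$. When $t\ge\theta-1$, these include every honest record. Exact itemset mining therefore cannot have meaningful privacy against the $n-2$ colluders tolerated in [YZW05].

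### 3.5 Learning ID3 Trees

A record has $m$ attributes with $d$ values each, and one of $p\ge2$ classes. For a path $v$ of splits, let $n_v$ count the records that follow $v$. For an attribute $a$, let $n_c$, $n_x$ and $n_{xc}$ count those among them with class $c$, with value $x$ of $a$, and with both. With $\phi(z)=z\log_2z$, the information gain multiplied by $n_v$ is
$$G(v,a)=\phi(n_v)-\sum_c\phi(n_c)-\sum_x\phi(n_x)+\sum_{x,c}\phi(n_{xc}).$$

We consider ID3 with a depth limit $H\ge1$ and an integer minimum gain $\theta$. Below depth $H$, it splits on an attribute with the largest $G$ if that value is at least $\theta$. Otherwise it stops and predicts a most common class. Ties are broken in a fixed order.

As a search problem, take $R=H+1$. A letter is either a branch $(a,x)$ or a prediction $c$. For a path $v$ of splits, set
$$\mu(v\,(a,x))=\max\Big(\theta,\ \max_{a'\ne a}G(v,a')\Big)-G(v,a),$$
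$$\mu(v\,c)=\max\Big(\max_aG(v,a)-\theta,\ \max_{c'\ne c}n_{c'}-n_c\Big).$$
If $v$ has length $H$, branches have penalty $+\infty$ and the first term of $\mu(v\,c)$ is omitted. Strings that continue after a prediction have penalty $+\infty$. Thus $T_\sigma$ consists of the paths on which every choice is within $\sigma$ of winning.

**COROLLARY 3.2.** *Assume DDH and $t\le n/2$. For some $\sigma=O(tHmd^2p^2\log n)$, there is a protocol of customer cost $K^2\,\mathrm{poly}(H,m,d,p,\lambda)$ that is $t$-private with the leakage of Theorem 3.1. If $|T_\sigma|\le K$, the miner obtains the exact ID3 tree except with negligible probability. If every decision in the tree, whether to split, to stop or to predict a class, wins by more than $\sigma$, the leakage is the tree alone.*

*Proof:* A penalty depends on $k=(md+1)(p+1)$ frequencies. A unit step changes $\phi$ by at most $\log_2(3n)$, so we may take $\Lambda=2(d+1)(p+1)\lceil\log_2(3n)\rceil$. Signs can be computed exactly, because $2^G$ is a ratio of integers of polynomial length.

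The set $T_0$ contains all optimal choices at each node of the tree, so it determines the tree. Under the margin condition, winning choices have penalty below $-\sigma$ and losing choices have penalty above $\sigma$. Then $T_\sigma$ is the tree and has no close node. Apply Theorems 3.1 and 3.2. ∎

## 4 Extension to Other Data Mining Algorithms

### 4.1 Arbitrary Adaptive Frequency Queries

Let $\mathcal A$ ask $Q$ frequency queries, each computed from the earlier answers. Let $|\mathcal A|$ be the total size of its circuits, counting one predicate circuit per query and the record length. Any coins it uses are taken from the public string.

We allow optional noise $\eta$, drawn from a distribution on the integers in $[-n,n]$ that can be sampled in size $\mathrm{poly}(\lambda)$. Taking $\eta=0$ gives exact frequencies.

**THEOREM 4.1.** *Assume DDH and $t\le n/2$, and let $\Delta\ge2tQ$ and $L\ge1$ be integers. There is a protocol of customer cost $L|\mathcal A|\,\mathrm{poly}(\lambda)$ in which the miner makes $L$ attempts to run $\mathcal A$. Up to negligible error, it has the following properties.*

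1. *For each query $q$ reached, the miner learns $y=f(q)+\eta$ with fresh noise. If the attempt continues, $\mathcal A$ receives an answer in $(y-\Delta,y]$.*
2. *Each attempt finishes with probability at least $1/2$, independently of the data, the noise and the other attempts.*
3. *The protocol is $t$-private with leakage at most $LQ$ adaptive calls to the oracle $q\mapsto f(q)+\eta$.*

*Proof:* Use one frequency gate for each query of each attempt. Its filling is determined by a noise value $\eta$ and a uniform shift $o\in\mathbb Z_\Delta$. At argument $z$, put $y=z+\eta$ and $u=(y+o)\bmod\Delta$. One group of tables gives the bits of $y$, in cells that no rule reads. A second group gives the bits of the *answer* $y-u$ if $u<\Delta-t$, and gives $\bot$ otherwise. A plain circuit, connected to all earlier answers of the attempt, computes the next query.

Suppose that two arguments $z<z'\le z+t$ both give answers. Since $u<\Delta-t$ at $z$, the residue does not wrap around between them, so the answers are equal. By induction on the queries, every answer cell and query cell holds at most one token. The network is therefore $t$-safe.

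In the honest run, each $u$ is uniform given the data, the noise and all earlier shifts. An attempt thus finishes with probability $(1-t/\Delta)^Q\ge1/2$. Theorem 2.1 gives the cost and the first two claims.

To sample the transcript of an $I$-run, call the oracle once for each gate that fires. Subtract the colluders' contribution to obtain $f_H(q)+\eta$, and choose $o$. These two values determine (1). Theorem 2.2 gives the third claim. ∎

Suppose that $\eta$ is noise with which a trusted curator could answer $LQ$ adaptive queries with differential privacy. Then the coalition's view is indistinguishable from a differentially private function of the honest records, in the sense of [MPRV09]. The only additional error is the rounding.

### 4.2 A Lower Bound on the Tolerance

The dependence of $\Delta$ on $Q$ cannot be removed, whatever the assumptions or the setup. Say that a protocol *runs $\mathcal A$ with tolerance $\Delta$* if, on every database and except with negligible probability, the miner obtains two things. The first is an execution of $\mathcal A$ whose answers are integers within $\Delta$ of the true frequencies. The second is the exact frequency of each query in that execution. Theorem 4.1 with $\eta=0$ and $L=\lambda$ provides this.

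**THEOREM 4.2.** *Let $t\le\Delta\le n/13$. There is an algorithm with two batches of queries and $Q=O((\Delta/t)^2\log^2n)$, on records that each contain a secret of $\Theta(Q)$ bits, with the following property. In any polynomial-time one-message protocol with data-independent setup that runs it with tolerance $\Delta$, the miner and some $t$ customers can recover all $n$ secrets in polynomial time with probability $\Omega(t/\Delta)$. This holds for a distribution on databases in which the secrets are independent and uniform.*

*Proof:* Put
$$h=\lceil12\Delta/t\rceil,\qquad d=\lceil72h^2\ln(48hn)\rceil,\qquad \ell=d\lceil\log_2(3n+1)\rceil .$$
Note that $ht\le n$. The record of $U_j$ contains $j$, a secret $z_j\in\mathbb F_{2^\ell}$, and $d$ Boolean attributes.

The algorithm first asks for the frequencies of the $d$ attributes. It encodes the vector $a$ of answers injectively as $\alpha\in\mathbb F_{2^\ell}$. It then asks for the frequency of each bit of $z_j\alpha^{j-1}$. The parities of these $\ell$ frequencies give $\sum_jz_j\alpha^{j-1}$. So $n$ different answer vectors reveal all the secrets by interpolation. We show how to obtain them by replay.

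Choose $\pi\in[0,1]^d$ uniformly. It is independent of the secrets, and we give it to the coalition. Form $h$ disjoint blocks of $t$ customers. All members of block $b$ have the attribute vector $X_b$, whose coordinates are independent bits with means $\pi_i$, drawn independently for each block. The remaining customers have zero attributes.

Let $S_i=\sum_bX_{b,i}$, and let $g_i$ be $a_i/(th)-1/2$ clipped to $[-1/2,1/2]$. In a correct execution,
$$\Big|g_i-\frac{2S_i-h}{2h}\Big|\le\frac1{12}.$$
The variable $S_i$ is uniform on $\{0,\dots,h\}$, so $\mathbb E(2S_i-h)^2=h(h+2)/3$. Given the database and the protocol's coins, the mean of $\pi_i$ is $(S_i+1)/(h+2)$. Hence
$$\sum_b\mathbb E\big[g_i(X_{b,i}-\pi_i)\big]=\mathbb E\Big[g_i\,\frac{2S_i-h}{h+2}\Big]\ge\frac16-\frac{h}{12(h+2)}-\mathrm{negl}(\lambda)\ge\frac1{12}.$$

Summing over $i$, there is a block $b$ for which $Z=\langle g,X_b-\pi\rangle$ has mean at least $d/(12h)$. This block is the coalition. Since $Z\le d/2$, the event $\mathcal E=\{Z\ge d/(24h)\}$ has probability at least $1/(12h)$.

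Now fix $\pi$, the secrets, the other blocks and all coins. With probability at least $1/(24h)$ over these choices, $\mathcal E$ has conditional probability at least $1/(24h)$. Assume that it does. For any one fixed answer vector, with its corresponding $g$, Hoeffding's inequality gives
$$\Pr_{X_b}\Big[\langle g,X_b-\pi\rangle\ge\frac d{24h}\Big]\le e^{-d/(72h^2)}\le\frac1{48hn}.$$
Thus any set of fewer than $n$ answer vectors accounts for at most $1/(48h)$ of the probability of $\mathcal E$.

The colluders repeatedly resample $X_b$ and recompute their messages, and the miner recomputes his output. Until $n$ answer vectors have appeared, each replay gives a new one with probability at least $1/(48h)$. By Markov's inequality, $96hn$ replays suffice with probability at least $1/2$.

Without the conditioning, each replay is distributed as an honest execution, so all replays are correct except with negligible probability. The attack succeeds with probability at least $1/(48h)-\mathrm{negl}(\lambda)$. ∎

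## 5 Conclusion

Under DDH, with honestly generated keys and a bounded static coalition, customers need not return to answer a miner's later questions. General adaptive algorithms pay a tolerance of $2tQ$. Association rules and ID3 trees can be computed exactly when the number of near-candidates is bounded.

Three questions remain. First, the tolerance needed by general algorithms lies between about $t\sqrt Q/\log n$ and $tQ$, and we have not closed this gap. Second, our protocol uses general two-round computation and two layers of garbling, so practical use would need a more direct construction. Third, we have not treated malicious key generation or customers who never respond.
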